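# A Sharp Hölder Threshold for the Trajectories of Unbalanced Sobolev Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced Sobolev Descent (USD) moves and reweighs particles using a kernel or neural approximation of the Sobolev-Fisher critic. We ask when the descent driven by the critic itself determines where the particles go, and when this can be learned from samples. For positive $s$-Hölder densities on a torus of dimension at least three, both hold exactly when $s\ge 1/2$.

For $s>1/2$ the particle flow is unique and Lipschitz, although the velocity is only Hölder. At $s=1/2$ it is unique and Hölder. In both cases it can be estimated at a polynomial rate. For every $s<1/2$ we construct two sequences of smooth, nearly uniform source-target pairs that have the same limit in $C^s$, but whose couplings of initial and final positions stay a fixed Wasserstein distance apart. No estimator of the coupling is then uniformly consistent, even though the critic and its gradient can still be estimated at a polynomial rate. The results hold for every reaction strength, including zero, so they also cover Sobolev Descent.

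## 1 Introduction

Sobolev Descent [2] transports a source distribution to a target along the gradient of a critic. Mroueh and Rigotti [1] added a reaction step and obtained USD, whose critic solves an advection-reaction equation. They approximate this critic in a reproducing kernel Hilbert space, with a ridge parameter $\lambda>0$. They prove that the resulting descent decreases the Maximum Mean Discrepancy, and they state a parametric sample complexity for the critic. They also propose USD as a greedy substitute for unbalanced optimal transport in tracing the development of cells.

With a fixed kernel and ridge, the destination of a particle depends on these two choices. A natural improvement of the theory would let the approximation error vanish as the sample grows, and so recover trajectories that depend only on the two distributions and the reaction strength. For smooth densities this is possible by the Cauchy-Lipschitz theorem. For densities that are only $s$-Hölder with $s<1$, the velocity need not be Lipschitz or of bounded variation, and the usual theories of flows do not apply.

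In this paper we determine how far this improvement can go.

- For $s\ge1/2$, the rough part of the velocity cancels along trajectories, which are therefore unique and stable (Theorem 1).
- For $s<1/2$ and $d\ge3$, arbitrarily small changes of the densities can alter the destinations of a fixed fraction of the particles by a fixed amount (Theorem 2).
- Consequently, for $d\ge3$, the minimax risk for the coupling decays polynomially if $s\ge1/2$ and does not decay at all if $s<1/2$ (Theorem 3).

All proofs are in the Supplementary Material.

## 2 Exact Unbalanced Sobolev Descent

### 2.1 The Particle System

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and fix a reaction strength $\alpha\ge0$. The source $q$ and the target $p$ are positive densities, possibly of different masses. Put
$$L_qu=-\operatorname{div}(q\nabla u)+\alpha qu .$$
When $\alpha=0$ we require equal masses and normalize solutions by $\int u=0$.

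The Sobolev-Fisher critic is $L_q^{-1}(p-q)$. This is [1, Theorem 1], with periodic boundary conditions. With this critic, the evolution equation of USD reads $\partial_\tau q_\tau=p-q_\tau$. The change of time $t=1-e^{-\tau}$ puts the whole descent on $[0,1]$.

**Definition 1 (Exact USD).** Let $q_t=(1-t)q+tp$ and $u_t=L_{q_t}^{-1}(p-q)$. A *trajectory* from $x$, with its *weight*, is a $C^1$ solution on $[0,1]$ of
$$\dot X_t=\nabla u_t(X_t),\qquad \dot w_t=\alpha u_t(X_t)w_t,\qquad X_0=x,\quad w_0=1. \tag{1}$$
If every point has exactly one trajectory, the *coupling* $\pi_{p,q}$ is the law of $(x,X_1(x))$ for $x\sim q/\int q$.

**Remarks.** a) For smooth densities, trajectories are unique and the method of characteristics gives $(X_t)_\#(w_tq)=q_t$. b) For equal masses and $\alpha>0$, integrating the critic equation gives $\int u_tq_t=0$. So on probability densities the mass-conserving variant of [1] is also described by (1).

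### 2.2 Stability of the Critic

For $0<s<1$ and $r>0$, let
$$\mathcal F_s(r)=\{(p,q):\ \|\log p\|_{C^s}\le r,\ \|\log q\|_{C^s}\le r\}.$$
For two pairs, write $\mathsf D=\|p-p'\|_\infty+\|q-q'\|_\infty$. Constants may depend on $d,\alpha,s,r$.

**Proposition 1 (Stability of the Critic).** Let $0<s<1$ and $0<\nu<1$. For pairs in $\mathcal F_s(r)$ and $t,t'\in[0,1]$,
$$\|u_t\|_{C^{1,s}}\le C,\qquad \|u_t-u_{t'}\|_{C^1}\le C|t-t'|,\qquad \|u_t-u'_t\|_{C^1}\le C_\nu\mathsf D^\nu .$$

Trajectories therefore exist for every $s>0$, by Peano's theorem. Nothing happens to the critic or to the densities $q_t$ at $s=1/2$. The threshold concerns only the particles.

## 3 Stable Trajectories for $s\ge1/2$

Let $\Delta^{-1}$ act on the mean-zero part of a function, and define
$$v_t=\nabla u_t,\qquad P_t=\nabla\Delta^{-1}\log q_t,\qquad H_t=\nabla P_t .$$
For $0<h\le1$, put $\omega(h)=h$ if $s>1/2$, and $\omega(h)=h\log(e/h)$ if $s=1/2$. Points and curves are lifted to $\mathbb R^d$.

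**Lemma 1 (Increments of the Velocity).** Let $1/2\le s<1$ and $(p,q)\in\mathcal F_s(r)$. For $0<|x-x_0|\le1$,
$$\big|v_t(x)-v_t(x_0)+(H_t(x)-H_t(x_0))\,v_t(x_0)\big|\le C\omega(|x-x_0|).$$

Along a trajectory, $H_tv_t$ is the derivative of $P_t(X_t)$, up to a Lipschitz function of position. The rough term in Lemma 1 can thus be integrated by parts in time. This leads to the following theorem.

**Theorem 1 (Uniqueness and Stability).** Let $d\ge1$, $1/2\le s<1$ and $(p,q)\in\mathcal F_s(r)$. Every point has exactly one trajectory, and $(X_t)_\#(w_tq)=q_t$. Moreover, there is $\kappa=\kappa(d,\alpha,s,r)\in(0,1]$, equal to $1$ if $s>1/2$, with the following properties.

1. If a $C^1$ curve $X'$ satisfies $|X'_0-x|+\sup_t|\dot X'_t-v_t(X'_t)|\le\eta\le1$, then
$$\sup_t|X'_t-X_t(x)|\le C\eta^\kappa .$$
2. For two pairs in $\mathcal F_s(r)$ and every $0<\nu<1$,
$$\sup_{t,x}\big(|X_t(x)-X'_t(x)|+|w_t(x)-w'_t(x)|\big)\le C_\nu\mathsf D^{\nu\kappa}.$$

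In particular, $X_t$ is Lipschitz when $s>1/2$.

## 4 Loss of the Coupling for $s<1/2$

Let $\mathsf W_1$ be the Wasserstein-1 distance on $\mathbb T^d\times\mathbb T^d$ with the sum metric.

**Theorem 2 (Two Limits for the Same Data).** Let $d\ge3$, $\alpha\ge0$, $0<s<1/2$ and $r>0$. There are $c>0$, a pair $(p,q)\in\mathcal F_s(r)$, and two sequences of pairs of $C^\infty$ probability densities $(p^i_N,q^i_N)\in\mathcal F_s(r)$, $i\in\{0,1\}$, such that:

1. Both sequences converge to $(p,q)$ in $C^s$.
2. Their couplings satisfy $\mathsf W_1(\pi^0_N,\pi^1_N)\ge c$ for every $N$.
3. For $(p,q)$, each point in a set of positive measure has two trajectories whose endpoints are at least $c$ apart.

The exponent comes from the following count. At scale $\ell$, the densities may oscillate with amplitude $\ell^s$. Through a second-order effect, one such oscillation can deflect a particle by $\ell^{1+2s}$. A shear of size $\ell$ thus needs a layer of thickness $\ell^{1-2s}$. Along a geometric sequence of scales, these thicknesses are summable exactly when $s<1/2$.

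The difficulty is that the velocity cannot be chosen freely. It must be the gradient of the exact critic at every time. The next three subsections give the ingredients. We take $d=3$ and write $x=(y,z)\in\mathbb T^2\times\mathbb T$. In higher dimensions, all functions are taken constant in the extra variables.

### 4.1 Prescribing the Critic

Let $I=(1/8,1/4)$ and $z_*=3/16$. On $I$, put $\beta(z)=\sqrt\alpha\coth(\sqrt\alpha z)$ if $\alpha>0$, and $\beta=0$ if $\alpha=0$.

**Lemma 2 (Background Flow).** There is an even, mean-zero $\rho\in C^\infty(\mathbb T)$, as small as we wish in $C^1$, with the following properties. It vanishes on $I$, and on $[-1/4,1/4]$ if $\alpha>0$. For some $c_0>0$, the critics $U_t(z)$ of the pair $(1+\rho,1)$ satisfy
$$U_t'\ge c_0,\qquad U_t''=\alpha U_t=\beta U_t'\qquad\text{on } I,\ \text{ for all } t\in[0,1].$$

**Proposition 2 (Densities with Prescribed Gradient Lines).** Let $\phi\in C_c^\infty(\mathbb T^2\times I)$ with $|\nabla\phi|\le1/2$, and let $\zeta=z+\phi$. On $\mathbb T^2\times[0,1/2]$, solve
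$$\nabla\zeta\cdot\nabla g=-\Delta\zeta+\beta(\zeta)(1-|\nabla\zeta|^2),\qquad g|_{z=z_*}=0, \tag{2}$$
where the right side is zero off the support of $\phi$. Extend $g$ and $\zeta$ evenly in $z$. Then
$$q=e^g\Big/\!\int e^g,\qquad p=(1+\rho)q$$
are smooth probability densities. Their critics are $u_t=U_t(\zeta)$, up to an additive constant if $\alpha=0$.

At all times, the particles in $0<z<1/2$ therefore move on the same *gradient lines*
$$\frac{dy}{dz}=\frac{\nabla_y\phi}{1+\partial_z\phi}. \tag{3}$$
The *passage map* of a horizontal slab sends the entry point $y$ of such a line at the bottom to its exit point at the top.

### 4.2 Steering Cells

A *cell* of scale $\ell$ at height $z_0$, with $1/\ell\in\mathbb N$, is a slab $z_0<z<z_0+2\ell$ on which
$$\phi=\ell\,\varphi(Y,Z),\qquad Y=y/\ell,\quad Z=(z-z_0)/\ell,\qquad \varphi\in C_c^\infty(\mathbb T^2\times(0,2)).$$
Along the line $Y(Z)$ that enters at $Y_0$, let $G(Y_0,Z)$ be the increment of $g$ given by (2). Let $\Gamma(Y_0)=G(Y_0,2)$ be the total increment.

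**Lemma 3 (Steering Cells).** Fix integers $m\ge1$ and $K\ge4m+3$, and a smooth divergence-free field $V$ on $\mathbb T^2$. For every small $\varepsilon$ with $1/\varepsilon\in\mathbb N$, there is a diffeomorphism $T$ of $\mathbb T^2$ with
$$T=\mathrm{id}+\varepsilon^{2m+2}V+O(\varepsilon^{3m+3}),\qquad \log\det DT=O(\varepsilon^K).$$
At every height $|z_0-z_*|\le1/32$, there are two cells of scale $\ell=\varepsilon^{2m+3}$ whose rescaled passage maps are exactly $T$ and $T^{-1}$. Both satisfy
$$\varphi,\ \ Y(Z)-Y_0,\ \ G=O(\varepsilon^m),\qquad \Gamma=O(\varepsilon^{4m+3}),\qquad \nabla\Gamma=O(\varepsilon^K).$$
All bounds hold in $C^1$ in the rescaled variables, uniformly in $z_0$ and over translates of $V$.

The freedom to take $K$ large is essential. The nonconstant part of $\Gamma$ is carried along the gradient lines and stretched by other cells, and it must not spoil the Hölder norm of $q$.

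### 4.3 Amplifying a Small Displacement

For $A\ge1$ and $\theta\in\mathbb T^2$, define the shears
$$V_1(Y)=A\sin(2\pi(Y_2+\theta_1))\,e_1,\qquad V_2(Y)=A\sin(2\pi(Y_1+\theta_2))\,e_2,$$
and the map $S_\theta=(\mathrm{id}+V_2)\circ(\mathrm{id}+V_1)$ of $\mathbb R^2$.

**Lemma 4 (Random Shears Separate Points).** There is an absolute constant $C_0$ such that, for uniform $\theta$ and all $Y\ne Y'$,
$$\mathbb E\,|S_\theta Y'-S_\theta Y|^{-1/4}\le C_0\big(1+A^{-1/4}|Y'-Y|^{-1/4}\big).$$

To prove Theorem 2, we stack such shears from fine to coarse scales above the plane $z=z_*$, and their inverses below it. The two stacks cancel exactly. If a translation at the finest scale is inserted between them, the upper stack amplifies it to the coarsest scale.

## 5 Sample Complexity of the Descent

We observe the two total masses and $n$ independent points from each normalized density. Define
$$\mathcal R_n=\inf_{\hat\pi}\ \sup_{(p,q)}\ \mathbb E\,\mathsf W_1(\hat\pi,\pi_{p,q}).$$
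The supremum is over the pairs in $\mathcal F_s(r)$ that have unique trajectories. These include all smooth pairs, and all pairs when $s\ge1/2$.

**Theorem 3 (Sharp Threshold).** Let $\alpha\ge0$ and $r>0$.

1. If $1/2<s<1$, then $\mathcal R_n\le C_\gamma n^{-\gamma}$ for every $\gamma<s/(2s+d)$.
2. If $s=1/2$, then $\mathcal R_n\le Cn^{-\gamma}$ for some $\gamma=\gamma(d,\alpha,r)>0$.
3. If $0<s<1/2$ and $d\ge3$, then $\inf_n\mathcal R_n>0$. This remains true when the supremum is restricted to $C^\infty$ probability densities.

**Remarks.** a) In cases 1 and 2, the same rates hold for all trajectories and weights in the supremum norm. b) For every $0<s<1$, the proof also estimates the critics $u_t$ in $C^1$ at each rate $n^{-\gamma}$ with $\gamma<s/(2s+d)$. c) Case 3 applies to every estimator, so it covers Kernel and Neural USD with any choice of features, ridge and step sizes. A regularized descent may have a stable coupling of its own, but no tuning makes its output converge to $\pi_{p,q}$ uniformly over the class.

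## 6 Relation to Previous Work

The descent guarantees of [1,2] concern kernel critics. Tian, Sriperumbudur, Gretton and Chen [3] prove well-posedness of Sobolev Descent for $\lambda>0$, and bound the MMD along the flow. These results do not address the particle coupling once the regularization is removed.

For $\alpha=0$, system (1) is a version of Moser's flow construction [4], whose classical use requires a Lipschitz velocity. Dacorogna and Moser [5] treat Hölder densities by constructing a different map. The theories of DiPerna and Lions [6] and Ambrosio [7] require Sobolev or BV velocities. To our knowledge, neither side of the threshold $1/2$ was known for (1). The proof of Theorem 1 uses ideas from Young integration [8], in the discrete form of Davie [9]. Lemma 1 is a controlled expansion in the sense of Gubinelli [10].

Cascades that cause non-uniqueness go back to Aizenman [11] and Depauw [12]. Mixing, perturbing at a fine scale and then unmixing is used by Colombo, Crippa and Sorella [13]. Random sine shears are Pierrehumbert's model [14], and negative moments of the separation are used for it by Blumenthal, Coti Zelati and Gvalani [15]. Producing motion through a second-order loop is the classical bracket mechanism of control theory. In the fluid examples the divergence-free velocity is freely chosen, and non-uniqueness occurs for every Hölder exponent below $1$. The new step here is to realize a cascade through the exact critic of two Hölder densities. That constraint moves the threshold to $1/2$.

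Chaubet and Divol [16] give minimax rates for spectral quantities of density-weighted Laplacians when $s\ge2$. Rates for optimal maps are studied in [17], and in [18] for the unbalanced case. Optimal transport has no threshold of the kind found here. For probability densities in $\mathcal F_s(r)$, the quadratic optimal coupling is unique and continuous in the marginals [19]. By compactness of the class, it can be estimated uniformly consistently for every $s>0$.

## 7 Conclusion

In dimension at least three, Hölder regularity $1/2$ is necessary and sufficient for exact USD to have a coupling that can be learned uniformly from samples. Below this regularity, accurate estimates of the critic and of all intermediate populations do not suffice to recover which particle went where.

We have not determined the optimal polynomial rate above the threshold, nor the behavior for $s<1/2$ when $d\le2$. The counterexample is a worst-case construction and makes no claim about typical densities.

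# Supplementary Material

## A Proofs

We use two standard Schauder estimates on the torus, for $0<\theta<1$ [20, Chapters 4 and 8]. The first is $\|\Delta^{-1}f\|_{C^{2,\theta}}\le C\|f\|_{C^\theta}$. The second says that if $L_aU=f+\operatorname{div}F$, then
$$\|U\|_{C^{1,\theta}}\le C\big(\|f\|_\infty+\|F\|_{C^\theta}\big), \tag{4}$$
where $C$ depends only on $d,\alpha,\theta$ and a bound for $\|\log a\|_{C^\theta}$.

### Proof of Proposition 1

The functions $\log q_t$ are uniformly bounded in $C^s$, so the first bound follows from (4). Subtracting the critic equations gives
$$L_{q_t}(u_t-u'_t)=(p-q)-(p'-q')-\alpha(q_t-q'_t)u'_t+\operatorname{div}\big((q_t-q'_t)\nabla u'_t\big).$$
Apply (4) with $\theta=(1-\nu)s$, and use $\|f\|_{C^\theta}\le C\|f\|_\infty^\nu\|f\|_{C^s}^{1-\nu}$. This gives the third bound. The same subtraction at two times gives the second, since $q_t-q_{t'}=(t-t')(p-q)$. ∎

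### Proof of Lemma 1

Fix $t$ and $x_0$. Put $\bar v=v_t(x_0)$ and $\chi=\log q_t-\log q_t(x_0)$. The function
$$f=\operatorname{div}(e^\chi v_t)=\big(\alpha q_tu_t-(p-q)\big)/q_t(x_0)$$
is bounded in $C^s$. Since $\Delta(\bar v\cdot P_t)=\operatorname{div}(\chi\bar v)$, we have
$$\Delta(u_t+\bar v\cdot P_t)=f+\operatorname{div}F,\qquad F=-(e^\chi-1-\chi)\bar v-(e^\chi-1)(v_t-\bar v).$$
Hence
$$v_t+H_t\bar v=\nabla\Delta^{-1}f+\nabla\Delta^{-1}\operatorname{div}F .$$
The first term on the right is Lipschitz, so it remains to bound the increment of the second.

Each term of $F$ is a product of two $C^s$ functions that vanish at $x_0$. Thus $F(x_0)=0$, and on $\mathbb R^d$
$$|F(x_1)-F(x_2)|\le C|x_1-x_2|^s\big(|x_1-x_0|+|x_2-x_0|\big)^s. \tag{5}$$
A dyadic partition of the Fourier multiplier gives
$$\nabla\Delta^{-1}\operatorname{div}F=\sum_{j\ge0}k_j*F,\qquad k_j=2^{jd}k(2^j\cdot),$$
where $k$ is a matrix-valued Schwartz function of integral zero. Let $h=|x-x_0|$.

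If $2^jh\le1$, apply the mean value theorem to $k_j$ and use $|F(x_1)|\le C|x_1-x_0|^{2s}$. This gives
$$|k_j*F(x)-k_j*F(x_0)|\le Ch\,2^{j(1-2s)}.$$
If $2^jh>1$, then $\int k_j=0$ and (5) give
$$|k_j*F(x)|+|k_j*F(x_0)|\le C2^{-js}h^s .$$
The sum over $j$ is at most $Ch\sum_{2^jh\le1}2^{j(1-2s)}+Ch^{2s}\le C\omega(h)$. ∎

### Proof of Theorem 1

Let $X$ be any trajectory from $x$, let $X'$ be as in part 1, and put $\xi=X'-X$. Both curves have bounded speed. Suppose that $\eta\le\delta\le1$ and that $|\xi|\le\delta$ on an interval $[t_0,t_0+T]$. We claim that
$$|\xi_{t_0+T}-\xi_{t_0}|\le C\delta T^s+C\omega(\delta)T. \tag{6}$$

**Step 1: short intervals.** The map $t\mapsto\log q_t$ is $C^1$ into $C^s$. So $P$ is $C^1$ in $(t,x)$, and $\|H_t\|_{C^s}+\|\partial_tH_t\|_\infty\le C$. Define
$$M_t=\int_0^1H_t(X_t+a\xi_t)\,da .$$
Then
$$M_t\xi_t=P_t(X'_t)-P_t(X_t),\qquad |M_t-M_{t'}|\le C|t-t'|^s,\qquad |\dot\xi_t|\le C\delta^s .$$
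Differentiating the first identity gives
$$\tfrac{d}{dt}(M_t\xi_t)=H_t(X'_t)\dot\xi_t+\big(H_t(X'_t)-H_t(X_t)\big)v_t(X_t)+O(\delta).$$
By Lemma 1, the middle term equals $-\dot\xi_t+O(\omega(\delta))$. Therefore
$$\tfrac{d}{dt}(\xi_t+M_t\xi_t)=H_t(X'_t)\dot\xi_t+O(\omega(\delta)).$$

For times $a<b$ in the interval, put $R(a,b)=\xi_b-\xi_a+(M_b-M_a)\xi_a$. Integrating the last identity gives
$$R(a,b)=\int_a^b\big(H_t(X'_t)-M_b\big)\dot\xi_t\,dt+O\big(\omega(\delta)(b-a)\big).$$
If $b-a\le\delta$, the integrand is $O(\delta^{2s})$. Since $2s\ge1$, we obtain
$$|R(a,b)|\le C\omega(\delta)(b-a)\qquad\text{when } b-a\le\delta. \tag{7}$$

**Step 2: long intervals.** For $a<b<b'$,
$$R(a,b')=R(a,b)+R(b,b')-(M_{b'}-M_b)(\xi_b-\xi_a).$$
Let $T_k=2^{-k}T$. Let $\mu_k$ be the maximum of $|R|/T_k$ over the dyadic subintervals of length $T_k$. On such a subinterval, $|\xi_b-\xi_a|\le C\delta T_k^s+\mu_kT_k$. Hence
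$$\mu_{k-1}\le(1+CT_k^s)\mu_k+C\delta T_k^{2s-1}.$$
Start from the first $k\ge0$ with $T_k\le\delta$, where (7) applies. This $k$ is at most $\log_2(2/\delta)$, and the product of the factors $1+CT_i^s$ is bounded. So
$$\mu_0\le C\omega(\delta)+C\delta\sum_{i=1}^kT_i^{2s-1}\le C\omega(\delta),$$
which proves (6).

**Step 3: counting doublings.** Let $\delta_k=2^k\eta$, and let $t_k$ be the first time at which $|\xi|=\delta_k$. Suppose that $k\ge1$, that $\delta_k\le1$ and that $t_k$ exists. Applying (6) with $\delta=\delta_i$ gives
$$t_i-t_{i-1}\ge c\,\delta_i/\omega(\delta_i),\qquad 1\le i\le k .$$
If $s>1/2$, it follows that $k\le1/c$. If $s=1/2$, put $L=\log(e/\eta)$. Then
$$1\ge\sum_{i=1}^k\frac{c}{L-i\log2}\ge\frac c{\log2}\log\frac{L}{L-k\log2},$$
so $\log(e/\delta_k)\ge\kappa L$ with $\kappa=2^{-1/c}$.

In both cases $\delta_k\le C\eta^\kappa$. For small $\eta$, no level $\delta_k\in(1/2,1]$ is reached, and part 1 follows. For $\eta$ bounded below, part 1 follows from the bound on the speeds. Letting $\eta\to0$ gives uniqueness.

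**Step 4: changing the data.** By Proposition 1, a trajectory of a second pair satisfies the hypothesis of part 1 with $\eta=C_\nu\mathsf D^\nu$. If this number exceeds $1$, part 2 is trivial. The bound on the weights follows from $\log w_t=\alpha\int_0^tu_a(X_a)\,da$.

Finally, mollify $p$ and $q$. The mollified pairs lie in a fixed class $\mathcal F_s(r')$ and converge uniformly. By part 2, the identity $(X_t)_\#(w_tq)=q_t$ passes to the limit. ∎

### Proof of Lemma 2

For even $\rho$, the critics are even by uniqueness.

If $\alpha=0$, take any small, even, mean-zero $\rho$ that vanishes on $I$ and has $\int_0^{1/8}\rho<0$. Integrating $-((1+t\rho)U_t')'=\rho$ from $0$ gives $U_t'=-\int_0^{1/8}\rho$ on $I$.

If $\alpha>0$, the Green function $\mathcal G$ of $L_1$ is a positive multiple of $\cosh(\sqrt\alpha(|z|-1/2))$. It is not constant on $(1/4,1/2)$. So there is a smooth, even, mean-zero $\rho_0$ that vanishes on $[-1/4,1/4]$ and has $\int\mathcal G\rho_0>0$.

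Take $\rho=a\rho_0$ with $a>0$ small. On $[-1/4,1/4]$ we have $U_t''=\alpha U_t$, so $U_t=U_t(0)\cosh(\sqrt\alpha z)$ there. By (4), $U_t(0)=a\int\mathcal G\rho_0+O(a^2)$, uniformly in $t$. This is bounded below by a positive constant for small $a$. ∎

### Proof of Proposition 2

Since $\partial_z\zeta\ge1/2$, equation (2) has a smooth solution by characteristics. Also $\zeta(y,\cdot)$ maps $I$ onto $I$.

Above and below the support of $\phi$, we have $\zeta=z$ and $\partial_zg=0$. Thus the even extensions of $g$ and $U_t(\zeta)$ are smooth. In these two regions the one-dimensional equation gives
$$L_{e^g(1+t\rho)}U_t(\zeta)=e^g\rho .$$
On $\mathbb T^2\times I$ we have $\rho=0$. There, (2) and Lemma 2 give
$$e^{-g}\operatorname{div}\big(e^g\nabla U_t(\zeta)\big)=U_t'\,\beta\,(1-|\nabla\zeta|^2)+U_t''|\nabla\zeta|^2=\alpha U_t,$$
with $U_t$ and $\beta$ evaluated at $\zeta$. So the critic equation holds everywhere.

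We also have $\int e^g\rho=0$. For $\alpha=0$, this holds because $e^g\rho$ is a divergence. For $\alpha>0$, it holds because $g$ depends only on $y$ on the support of $\rho$. Dividing both densities by $\int e^g$ does not change the critic. ∎

### Proof of Lemma 3

In rescaled variables, (3) reads $Y'=\nabla_Y\varphi/(1+\partial_Z\varphi)$. The profiles below are polynomials in a small parameter. The solutions are smooth in this parameter, in $Y_0$ and in $z_0$. Hence their Taylor expansions hold uniformly, together with any fixed number of derivatives.

**Step 1: steering.** We first build a profile supported in $1<Z<2$. Fix $\chi\in C_c^\infty(1,2)$ with $\int\chi=1$. In any subinterval of $(1,2)$, there are compactly supported smooth $a,b$ with
$$\int ab'=0,\qquad \int a'b''=\tfrac12 .$$
Indeed, these integrals equal $-\int a'b$ and $\int a'''b$. The functions $a'$ and $a'''$ are linearly independent whenever $a\neq0$ has compact support.

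For $f,k\in C^\infty(\mathbb T^2)$, consider
$$\varphi=\sigma\varphi_1+\sigma^2\varphi_2,\qquad \varphi_1=a'f+b'k,\qquad \varphi_2=\tfrac12\chi fk .$$
The coefficient of $\sigma$ in $Y(Z)$ is $a\nabla f+b\nabla k$, which vanishes at the exit. The coefficient of $\sigma^2$ at the exit is
$$\int\Big(\nabla_Y^2\varphi_1\,(a\nabla f+b\nabla k)-\partial_Z\varphi_1\nabla_Y\varphi_1+\nabla_Y\varphi_2\Big)dZ
=0+\tfrac12(f\nabla k-k\nabla f)+\tfrac12\nabla(fk)=f\nabla k .$$

Every smooth field on $\mathbb T^2$ is a sum of four fields of the form $f\nabla k$, because
$$2\pi e_i=\cos(2\pi Y_i)\nabla\sin(2\pi Y_i)-\sin(2\pi Y_i)\nabla\cos(2\pi Y_i).$$
Add the four corresponding profiles, with the pairs $(a,b)$ supported in disjoint intervals. The passage map is then $T=\mathrm{id}+\sigma^2V+O(\sigma^3)$.

**Step 2: correcting the area.** Since $\operatorname{div}V=0$, we have $\log\det DT=O(\sigma^3)$. Suppose that $\log\det DT=\sigma^j\gamma_j+O(\sigma^{j+1})$ for some $j\ge3$. Then $\int\gamma_j=0$, because $\int\det DT=1$.

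Adding $\sigma^j\chi(Z)\psi(Y)$ to the profile changes $T$ by $\sigma^j\nabla\psi+O(\sigma^{j+1})$. The choice $\Delta\psi=-\gamma_j$ therefore removes the leading term. After finitely many steps, $\log\det DT=O(\sigma^K)$. Now set $\sigma=\varepsilon^{m+1}$.

The reflected profile $-\varphi(Y,3-Z)$ has the gradient lines $Y(3-Z)$. Its passage map is exactly $T^{-1}$. We use these two profiles as the upper halves of the two cells.

**Step 3: the increment of $g$.** Without the term containing $\beta$, equation (2) says that $e^g\nabla\zeta$ is divergence free. At both ends of a cell, $\nabla\zeta$ is the vertical unit vector. By conservation of flux, this part of (2) contributes $-\log\det D\tilde T$ to $\Gamma$, where $\tilde T=T^{\pm1}$ is the passage map.

Along a gradient line, the total derivative of $\varphi$ is
$$\frac{d\varphi}{dZ}=\frac{\partial_Z\varphi+|\nabla\varphi|^2}{1+\partial_Z\varphi},$$
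where $\nabla$ is the full gradient in $(Y,Z)$. Also $1-|\nabla\zeta|^2=-2\partial_Z\varphi-|\nabla\varphi|^2$. Hence
$$\Gamma=-\log\det D\tilde T+\ell B,\qquad
B=\int_0^2\beta\big(z_0+\ell(Z+\varphi)\big)\Big(\frac{|\nabla\varphi|^2}{1+\partial_Z\varphi}-2\frac{d\varphi}{dZ}\Big)dZ . \tag{8}$$
If $\alpha=0$, then $B=0$, and we leave the lower half of the cell empty.

**Step 4: correcting the reaction.** Let $\alpha>0$, so that $\beta$ is bounded below by a positive constant. In $0<Z<1$, use the profile
$$\varepsilon^mf(Y)a_0(Z),$$
where $0\ne a_0\in C_c^\infty(0,1)$ is odd about $1/2$. In this half, $Y(Z)$ and $Y(1-Z)$ solve the same equation and agree at $Z=1/2$. So its passage map is the identity for every $f$. In particular, $f$ affects neither $\tilde T$ nor the contribution of the upper half to $B$.

In (8), the factor $\beta$ equals $\beta(z_0)+O(\ell)$, and $d\varphi/dZ$ integrates to zero over each half. With $f=1$, the lower half therefore contributes a constant of size $O(\varepsilon^{2m})$ to $B$. The upper half contributes $O(\varepsilon^{2m+2})$. Here and below, "constant" means independent of $Y_0$.

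Suppose inductively that $f=1+O(\varepsilon^2)$ and that, for some $j\ge2$,
$$B=\text{constant}+\varepsilon^{2m+j}B_j(Y_0,z_0)+O(\varepsilon^{2m+j+1}).$$
Add $\varepsilon^j\psi$ to $f$. This changes $|\nabla\varphi|^2$ by $2\varepsilon^{2m+j}(a_0')^2\psi+O(\varepsilon^{2m+j+1})$. It changes the line and the denominator in (8) by $O(\varepsilon^{m+j})$, which affects $B$ only at order $\varepsilon^{3m+j}$. The terms carrying the factor $O(\ell)$ change by $O(\ell\varepsilon^{m+j})$. Altogether, $B$ changes by
$$2\varepsilon^{2m+j}\beta(z_0)\Big(\int (a_0')^2\Big)\psi(Y_0)+O(\varepsilon^{2m+j+1}).$$
Choose $\psi$ to cancel $B_j$. It depends smoothly on $z_0$. After finitely many steps, $B=O(\varepsilon^{2m})$ and $\nabla B=O(\varepsilon^K)$.

For every $\alpha\ge0$, formula (8) now gives the bounds on $\Gamma$. The whole profile is $O(\varepsilon^m)$ in each $C^k$, so (2) and (3) give the bounds on $G$ and $Y(Z)-Y_0$. Translating $V$ only translates the construction. ∎

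### Proof of Lemma 4

For a uniform angle $\Theta$,
$$\mathbb E|a+b\cos\Theta|^{-1/4}\le C\max(|a|,|b|)^{-1/4}. \tag{9}$$
This is immediate if $|a|\ge2|b|$. Otherwise it follows from $\mathbb P(|a/b+\cos\Theta|\le t)\le C\sqrt t$.

Put $\xi=Y'-Y$ and $\xi'=S_\theta Y'-S_\theta Y$. Then
$$\xi_1'=\xi_1+2A\sin(\pi\xi_2)\cos\Theta_1,\qquad \xi_2'=\xi_2+2A\sin(\pi\xi_1')\cos\Theta_2,$$
with independent uniform angles $\Theta_1,\Theta_2$.

If $|\xi_2|>1/2$, applying (9) to $\xi'_2$ bounds the expectation by a constant. Suppose that $|\xi_2|\le1/2$. Recall that $|\sin\pi t|\ge2|t|$ for $|t|\le1/2$. Treating the cases $|\xi_1'|>1/2$ and $|\xi_1'|\le1/2$ separately gives
$$\mathbb E\big[|\xi'|^{-1/4}\mid\Theta_1\big]\le2+C(A|\xi_1'|)^{-1/4}.$$
A second use of (9) gives $\mathbb E|\xi_1'|^{-1/4}\le C|\xi|^{-1/4}$. ∎

### Proof of Theorem 2

**Step 1: parameters.** We may assume $r\le1$. Make the following choices, in this order.

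- Fix $s<s_1<1/2$, and an integer $m$ with $s_1<m/(2m+3)$.
- Fix $\rho$ as in Lemma 2 with $\|\log(1+\rho)\|_{C^s}\le r/2$. Put $h=\min(1/32,c_0/8)$.
- Fix $A\ge1$ with $C_0(2^{2m+4}/A)^{1/4}\le1/2$. Put $\Lambda=e^{4(2\pi A+1)}$.
- Fix $K\ge4m+3$ with $2^{K-3m-2}\ge\Lambda$.

We then take an integer $J$ sufficiently large, and let $N\ge J$ be arbitrary. The constants $C,c_1,c_2$ below depend on neither $J$ nor $N$. Put $\varepsilon_j=2^{-j}$ and $\ell_j=\varepsilon_j^{2m+3}$.

A *run* of level $j$ consists of $\varepsilon_j^{-2m-2}$ consecutive cells from Lemma 3, with $\varepsilon=\varepsilon_j$ and a common map $T$. Its thickness is $2\varepsilon_j$. We use the fields $V\in\{e_1,V_1,V_2\}$, whose time-one flows are $\mathrm{id}+V$.

The map $T$ is a one-step scheme for $V$, with step $\varepsilon_j^{2m+2}$ and local error $O(\varepsilon_j^{3m+3})$ in $C^1$. Apply the discrete Gronwall inequality to its orbits and their derivatives. It shows that the rescaled passage map of a run is
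$$\mathrm{id}+V+O(\varepsilon_j^{m+1})\quad\text{in } C^1. \tag{10}$$
For large $J$ and $j\ge J$, we have $\|DT-\mathrm{Id}\|\le(2\pi A+1)\varepsilon_j^{2m+2}\le1/2$. So the passage map through any consecutive cells of a run is bi-Lipschitz with constant $\Lambda^{1/2}$. This constant does not depend on $K$.

A *stage* of level $j$ is a run with $V_1$ followed by a run with $V_2$. Its phases $\theta^{(j)}$ will be chosen in Step 4.

**Step 2: the two examples.** Directly above $z=z_*$, place a *switch* slab of thickness $2\varepsilon_N$. For $i=0$, set $\phi=0$ in it. For $i=1$, fill it with a run of level $N$ with field $e_1$, and call its passage map $S$.

Above the switch, place the stages $N,N-1,\dots,J$. Call their joint passage map $Q$. Going downward from $z_*$, place the inverse cells of these stages, in the same order. Traversed upward, this lower stack has passage map exactly $Q^{-1}$. The passage map of the whole structure is therefore
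$$\mathrm{id}\quad(i=0),\qquad\qquad Q\circ S\circ Q^{-1}\quad(i=1). \tag{11}$$

For large $J$, the structure lies in $|z-z_*|\le8\cdot2^{-J}\le h$, and $|\nabla\phi|\le1/2$. Proposition 2 gives functions $g^i$ and smooth pairs $(p_N^i,q_N^i)$.

**Step 3: Hölder bounds.** Fix $i$. For each cell $\mathcal C$, let $g_{\mathcal C}$ solve (2) with the right side replaced by zero outside $\mathcal C$. By linearity, $g^i=\sum_{\mathcal C}g_{\mathcal C}$.

Let $\mathcal C$ have level $j$. The function $g_{\mathcal C}$ vanishes on the side of $\mathcal C$ that contains the plane $z=z_*$. Inside $\mathcal C$, Lemma 3 gives
$$|g_{\mathcal C}|\le C\varepsilon_j^m,\qquad |\nabla g_{\mathcal C}|\le C\varepsilon_j^m/\ell_j .$$
On the far side, $g_{\mathcal C}(x)=\pm\Gamma(y_{\mathcal C}(x)/\ell_j)$, where $y_{\mathcal C}(x)$ is the point at which the gradient line through $x$ meets the bottom of $\mathcal C$.

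Between $\mathcal C$ and such a point $x$, all levels are at most $j$. So the line meets at most $2j$ runs, and $y_{\mathcal C}$ has Lipschitz constant at most $C\Lambda^j$. On the far side, therefore,
$$|g_{\mathcal C}|\le C\varepsilon_j^{4m+3},\qquad |\nabla g_{\mathcal C}|\le C\varepsilon_j^K\Lambda^j/\ell_j .$$

Let $g_j$ be the sum over the cells of level $j$. There are at most $5\varepsilon_j^{-2m-2}$ of them, and they are disjoint. By the choice of $K$,
$$\|g_j\|_\infty\le C\varepsilon_j^m,\qquad \|\nabla g_j\|_\infty\le C\varepsilon_j^m/\ell_j .$$
Interpolation gives
$$\|g^i\|_{C^{s_1}}\le C\sum_{j\ge J}\varepsilon_j^{\,m-(2m+3)s_1}.$$
This tends to zero as $J\to\infty$, uniformly in $N$ and in the phases. So for large $J$, both pairs lie in $\mathcal F_s(r)$ and are bounded in $C^{s_1}$.

The difference $g^1-g^0$ vanishes below the switch and is $O(\varepsilon_N^m)$ inside it. Above the switch, it is constant along the common gradient lines. Hence
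$$\|p^1_N-p^0_N\|_\infty+\|q^1_N-q^0_N\|_\infty\le C2^{-mN}. \tag{12}$$

**Step 4: choosing the phases.** Take the $\theta^{(j)}$ independent and uniform. Fix $y$, and follow the two points $y$ and $S(y)$ through the upper stack, lifted to $\mathbb R^2$. Let $\ell_j\xi_j$ be their difference on entering stage $j$, and let $\ell_{J-1}\xi_{J-1}$ be their final difference. By (10), $|\xi_N|\ge1/2$.

The map $S_\theta$ is bi-Lipschitz with a constant that depends only on $A$. By (10), for large $J$, the separation produced by a rescaled stage is at least half of that produced by $S_\theta$. Also $\ell_{j-1}/\ell_j=2^{2m+3}$. Lemma 4 and the choice of $A$ thus give
$$\mathbb E|\xi_{j-1}|^{-1/4}\le\tfrac12\,\mathbb E|\xi_j|^{-1/4}+C .$$
It follows that $\mathbb E|\xi_{J-1}|^{-1/4}\le C$.

Integrate this bound in $y$. By Fubini's theorem and Markov's inequality, there are phases and a set $E\subset\mathbb T^2$ of area at least $1/2$ such that
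$$|Q(S(y))-Q(y)|\ge c_1\ell_J\qquad\text{for } y\in E. \tag{13}$$
Fix these phases. For large $J$,
$$|\log\det DQ|\le C\sum_{j\ge J}\varepsilon_j^{K-2m-2}\le\log2,$$
so $Q(E)$ has area at least $1/4$.

Along any gradient line, the horizontal displacement is at most $C\sum_{j\ge J}\ell_j\le C\ell_J$. For large $J$, the distance in (13) is therefore also the distance on the torus.

**Step 5: separating the couplings.** Let $\Phi(x,x')$ be the distance in $\mathbb T^2$ between the horizontal components of $x$ and $x'$. This function is 1-Lipschitz.

In $\mathbb T^2\times I$, particles move upward at speed $U_t'(\zeta)(1+\partial_z\phi)\ge c_0/2$. Since $3h<c_0/2$, every particle starting in
$$E_N=Q(E)\times(z_*-2h,\ z_*-h)$$
crosses the whole structure before time $1$. It cannot return to the structure or cross the invariant plane $z=1/2$. So its horizontal position then stays fixed.

By (11) and (13), its final horizontal displacement is zero for $i=0$ and at least $c_1\ell_J$ for $i=1$. Since $|E_N|\ge h/4$,
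$$\int\Phi\,d\pi_N^1\ge c_2\ell_J .$$

For $i=0$, a particle has nonzero final horizontal displacement only if it starts or ends in the structure or in its mirror image under $z\mapsto-z$. These slabs have volume $O(2^{-J})$. The densities and weights are bounded above and below, and $(X_1)_\#(w_1q^0_N)=p^0_N$. So these particles have source mass $O(2^{-J})$, and
$$\int\Phi\,d\pi_N^0\le C2^{-J}\ell_J .$$
Now fix $J$ large enough. Then $\mathsf W_1(\pi^0_N,\pi^1_N)\ge c_2\ell_J/2$ for every $N\ge J$. This proves part 2.

**Step 6: the limit.** By the $C^{s_1}$ bound and (12), both sequences converge in $C^s$, along a common subsequence, to the same pair $(p,q)\in\mathcal F_s(r)$. Relabeling gives part 1. By Proposition 1, both sequences of velocities converge uniformly to the velocity of $(p,q)$.

The set of points that belong to infinitely many $E_N$ has measure at least $h/4$. Take such a point. Along these $N$, the Arzelà-Ascoli theorem gives uniform subsequential limits of its trajectories for $i=0$ and $i=1$. Both limits solve (1) for $(p,q)$, and their endpoints are at least $c_1\ell_J$ apart. This proves part 3. ∎

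### Proof of Theorem 3

**Upper bounds.** Form histograms of the two samples on cubes of side comparable to $(\log n/n)^{1/(2s+d)}$, and scale them by the known masses. Bernstein's inequality and a union bound give an expected uniform error of at most $C(\log n/n)^{s/(2s+d)}$.

The class $\mathcal F_s(r)$ is compact in the uniform norm. Choose $(\hat p,\hat q)$ nearest to the histograms in a fixed finite $1/n$-net of the class. Its distance $\mathsf D$ from $(p,q)$ satisfies
$$\mathbb E\,\mathsf D\le C(\log n/n)^{s/(2s+d)}.$$
For $s\ge1/2$, run exact USD on $(\hat p,\hat q)$. Theorem 1 gives
$$\mathsf W_1(\pi_{\hat p,\hat q},\pi_{p,q})\le\sup_x|\hat X_1(x)-X_1(x)|+C\mathsf D\le C_\nu\mathsf D^{\nu\kappa}.$$
Jensen's inequality, with $\nu$ close to $1$, proves parts 1 and 2.

**Lower bound.** Fix $n$, and take the pairs of Theorem 2. All their masses equal $1$. Let $\mathrm{TV}_N$ be the total variation distance between the two laws of the observations. It tends to zero as $N\to\infty$, because the densities have the same uniform limit. For every estimator, the triangle inequality gives
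$$\max_{i\in\{0,1\}}\mathbb E_i\,\mathsf W_1(\hat\pi,\pi^i_N)\ \ge\ \tfrac12\,\mathsf W_1(\pi^0_N,\pi^1_N)\,(1-\mathrm{TV}_N).$$
Letting $N\to\infty$ shows that $\mathcal R_n\ge c/2$ for every $n$. ∎
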